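# Regret Limits for Infinite-Horizon Average-Reward Restless Multi-Action Bandits via Cost Awareness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best possible regret, against the optimal average reward, for the restless multi-action bandits of Xiong, Wang and Li (NeurIPS 2022) in discrete time. There are $N$ arms with $S\ge2$ states each. Action $a\in\{0,\dots,A\}$ uses $a$ units of a per-round budget $B$, and only active arms earn rewards. We assume that $A\le B\le NA/2$, that each arm has ergodicity coefficient at most $1-\delta$, and that the horizon $T$ exceeds a polynomial in $N,S,B,1/\delta$.

When the kernels are known, we prove that the minimax regret is $\Theta(\sqrt{NSBHT})$, where $H=\sum_{a=1}^A1/(a+B/N)$. For $B\le N$, the price of having many actions is therefore exactly of order $\sqrt{\log(1+A)}$. With unknown kernels the same rate holds when $S$ and $\delta$ are fixed and $B/N$ is bounded below.

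Unknown kernels do change the dependence on $S$. For $\delta=1/2$, $A=B$ and $S\le\min\{N,B\}$, the minimax regret is $S\sqrt{NBT}$ up to logarithmic factors, which is linear in the number of states. Our upper bounds use exact planning and are not computationally efficient in general.

## 1 Introduction

In a restless bandit [1], several Markov decision processes (MDPs), called arms, compete for a common budget. Xiong, Wang and Li [2] study a version, R2MAB, in which an arm can be activated at several levels and level $a$ costs $a$. For their online algorithm they state the regret bound

$$O\left(\frac{B}{1-D}\sqrt{NT\log(SANT/\eta)}\right),\tag{1}$$

where $D$ is an ergodicity coefficient of the joint system and $\eta$ is a confidence parameter [2, Theorem 3]. The bound is unusual because both $S$ and $A$ appear only inside a logarithm. In a single MDP with bounded bias span, regret grows like $\sqrt{SA}$ up to logarithms [3, 4]. This raises three questions.

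▷ First, can the number of actions really be almost free? Generic bounds for semi-bandits [5, 6] and factored MDPs [7] are polynomial in $A$, as is the finite-horizon restless bandit bound in [8]. These bounds do not exploit the fact that most actions are expensive. Semi-bandits with knapsacks [9] do involve costs, but their resource budget is shared across rounds.

▷ Second, what is the right dependence on the budget? Bound (1) is linear in $B$. So is the Bayesian bound $O(BNS\sqrt{T\log T}/(1-D))$ of [10], which concerns two actions and the Whittle benchmark. Recent work [11] analyzes weakly coupled MDPs through their linear relaxation, but it addresses sample complexity.

▷ Third, what do states cost? The arms evolve independently, so one might expect the single-MDP factor $\sqrt S$ to suffice when each arm mixes quickly.

We address these questions under the assumptions of Section 2. Our contributions are as follows.

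- We prove the lower bound $\Omega(\sqrt{NSBHT})$ on instances with known kernels and $D=0$. Thus (1) is missing a factor polynomial in $S$, and its $\sqrt{\log A}$ growth cannot be removed from a bound of order $\sqrt{NBT}$.
- For $A=B$ and $S\le\min\{N,B\}$, we construct arms that reset with probability at least $1/2$ in every round and force regret $\Omega(S\sqrt{NBT/\log S})$. The rewards are known, and only the kernels must be learned.
- We give a *cost-aware* algorithm. For long enough horizons it matches the first lower bound up to a universal constant when kernels are known. It matches the second up to logarithmic factors when they are not.

## 2 Model Description and Problem Formulation

Time is slotted, as in the regret analysis of [2]. In round $t$ the learner sees all states $s_n(t)$ and chooses actions $a_n(t)\in\{0,\dots,A\}$ with $\sum_na_n(t)\le B$. Independently across arms, arm $n$ then returns an observed reward in $[0,1]$ with mean $r_n(s,a)$ and moves according to $P_n(\cdot|s,a)$. Passive arms earn nothing, so $r_n(s,0)=0$. We call a triple $i=(n,s,a)$ an *item*.

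Throughout, $S\ge2$ and the integers $A,B$ satisfy $1\le A\le B\le NA/2$. Thus each action is affordable, and the budget is a real constraint. We write

$$b=\frac BN,\qquad H=\sum_{a=1}^A\frac1{a+b},\qquad m=\min\{N,B\},\qquad\Lambda=\log\frac{eN}{m}.$$

At most $m$ arms are active in a round. Also $2/3\le H\le A$, and $H$ is within a factor of two of $\log(1+A/(1+b))$. Every feasible joint action satisfies

$$\sum_{n:\,a_n>0}(a_n+b)\le2B.\tag{2}$$

The letters $c,C$ denote positive universal constants that may change from line to line.

**Definition 1.** For $\delta\in(0,1]$, the class $\mathcal M(\delta)$ consists of the instances in which any two rows $P_n(\cdot|s,a)$ and $P_n(\cdot|s',a')$ of the same arm have total variation distance at most $1-\delta$. The initial distribution is arbitrary.

**Remark 1.** The coefficient $D$ of [2] compares rows of the *joint* kernel under an index policy. If it is taken over all feasible joint actions, as in the contraction factor of [10], then marginalizing shows that the instance lies in $\mathcal M(1-D)$. Definition 1 is much weaker than that version, since $1-D$ can be exponentially small in $N$ while $\delta=1/2$.

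On $\mathcal M(\delta)$ the optimal average reward $\mu^{opt}$ does not depend on the initial state (Lemma 6). We use the benchmark of [2, Definition 2].

**Definition 2.** The regret is $\mathrm{Reg}(T)=T\mu^{opt}-\mathbb E\sum_{t\le T}\sum_nr_n(s_n(t),a_n(t))$. Its minimax value over $\mathcal M(\delta)$ is $\mathcal R^{\rm kn}(T)$ if the learner is told the kernels, and $\mathcal R^{\rm un}(T)$ otherwise. In both cases the learner knows $N,S,A,B,T,\delta$.

## 3 Regret Lower Bounds

### 3.1 The Price of Actions

**Theorem 1.** *For every $\delta\in(0,1]$ and $T\ge NSA^2$,*

$$\mathcal R^{\rm un}(T)\ge\mathcal R^{\rm kn}(T)\ge c\sqrt{NSBHT}.$$

*The bound holds on instances whose states are drawn independently in each round from a fixed, known distribution, so that $D=0$.*

The proof is in Appendix A. We make the base rewards affine in cost, so that cheap and expensive actions are equally good uses of spare budget. An action of cost $a$ then hides a bonus proportional to $a+b$, with probability proportional to $(a+b)^{-2}$. Each dyadic range of costs above $b$ holds a comparable share of the total bonus, so the learner must search a constant fraction of these ranges. This produces the harmonic sum. The testing step is a standard Assouad-type argument, as used for semi-bandits in [5].

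**Remark 2.** Take $N=2$, $A=B=1$ and $T=S^2$. Theorem 1 gives regret $\Omega(\sqrt{ST})$, while (1) with fixed $\eta$ is $O(\sqrt{T\log S})$. Hence no algorithm satisfies (1) against $\mu^{opt}$ with a constant independent of $S$.

### 3.2 The Price of Unknown Kernels

**Theorem 2.** *Let $\delta\le1/2$, $A=B$ and $T\ge NBS^3$. If $k_*=\min\{N,S,B\}$ exceeds a universal constant, then*

$$\mathcal R^{\rm un}(T)\ge c\sqrt{NSBT\,\frac{k_*}{\log k_*}}.$$

*The bound holds even when all rewards are deterministic and known. For $S\le\min\{N,B\}$ it equals $cS\sqrt{NBT/\log S}$.*

The proof is in Appendix B. Its main idea is that two consecutive budget constraints can test whether two arms hold the same symbol. An expensive action sends one arm to a random symbol. In the same round, cheap actions on other arms place a bet on a set of symbols, and the test later pays if the bet was right.

The value of the expensive action is then governed by the $\ell_1$ distance of its transition row from uniform. Estimating that distance takes almost $S$ times as many samples as estimating a mean. For this last step we use the moment-matching method of [12, 13].

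**Remark 3.** In this construction each arm mixes quickly, but the joint coefficient $D$ is not bounded away from one. Theorem 2 is a statement about $\mathcal M(1/2)$, and makes no claim about the smaller class with constant $D$.

## 4 A Cost-Aware Reinforcement Learning Solution

### 4.1 CA-R2MAB: Accuracy Proportional to Cost

Our algorithm combines optimistic planning, as in UCRL2 [3], with truncated confidence radii in the style of MOSS [14]. The new ingredient is that an action of cost $a$ is learned only to an accuracy proportional to $a+b$.

For distributions $p,q$, let $\varrho(p,q)=\arccos\sum_s\sqrt{p_sq_s}$ be the angle between $\sqrt p$ and $\sqrt q$. It satisfies

$$\mathrm{TV}(p,q)\le\|\sqrt p-\sqrt q\|_2\le\varrho(p,q)\le2\|\sqrt p-\sqrt q\|_2.$$

The parameter of an item is its mean reward and its transition row. The *distance* between parameters $(r,p)$ and $(r',p')$ is $\max\{|r-r'|,\varrho(p,p')\}$.

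Put $\sigma=1$ if the kernels are known and $\sigma=S$ otherwise. For $i=(n,s,a)$ define

$$\alpha_i=\begin{cases}(a+b)\sqrt{\sigma NSH/(BT)},&a>0,\\ S/\sqrt T,&a=0,\end{cases}\qquad K_i=\frac{\sigma}{\alpha_i^2},\qquad R_i(\ell)^2=\alpha_i^2+\frac{16\sigma}{\ell}\log^+\frac{K_i}{\ell}.\tag{3}$$

Let $\ell_i$ be the largest power of two not exceeding the number of observations of item $i$, with $\ell_i=0$ if there are none. The empirical parameter of $i$ uses its first $\ell_i$ observations.

A model in $\mathcal M(\delta/2)$ is *plausible* if each item with $\ell_i>0$ lies within distance $R_i(\ell_i)$ of its empirical parameter. When the kernels are known, the empirical parameters and all models considered use the true kernels.

**Algorithm 1** CA-R2MAB

```
Require: horizon T, mixing parameter δ.
for t = 1, ..., T do
    if t = 1 or some ℓ_i has changed then
        Select a plausible model with the largest optimal average reward
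        (if there is none, select any model in M(δ/2));
        Solve its joint Bellman equation as in Lemma 6.
    end if
    Play a joint action attaining the maximum in that equation.
end for
```

### 4.2 Regret Analysis of CA-R2MAB

**Theorem 3.** *There is a polynomial $Q$ in $N,S,B,1/\delta$ such that, on every instance in $\mathcal M(\delta)$ and for all $T\ge2$, CA-R2MAB satisfies*

$$\mathrm{Reg}(T)\le\begin{cases}C\sqrt{NSBHT}+Q\log T&\text{with known kernels},\\[4pt] \dfrac{CS}{\delta}\sqrt{NBT(H+\Lambda^2)}+Q\log T&\text{with unknown kernels}.\end{cases}$$

The proof is in Appendix C. The radii (3) are too small to contain all true parameters at once, so we bound the expected loss of optimism instead.

A second difficulty is that all $N$ arms move, although at most $m$ earn rewards. We show that the optimal bias function has variance $O(m/\delta^2)$ under every product distribution. This yields the factor $\sqrt{NB}$ even when $B\ll N$. The coupling used for this bound follows the virtual-arm idea of [15].

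Theorems 1–3 together give the following.

**Corollary 1.** *Suppose that $T$ exceeds a suitable polynomial in $N,S,B,1/\delta$.*

1. *$\mathcal R^{\rm kn}(T)=\Theta(\sqrt{NSBHT})$, with universal constants.*
2. *If $B\ge\beta N$ for some $\beta>0$, then $\mathcal R^{\rm un}(T)=\Theta(\sqrt{NBHT})$, with constants depending only on $S,\delta,\beta$.*
3. *If $\delta=1/2$ and $N=A=B=S$ is large, then $\mathcal R^{\rm kn}(T)=\Theta(S^{3/2}\sqrt{T\log S})$, whereas*
$$cS^2\sqrt{T/\log S}\le\mathcal R^{\rm un}(T)\le CS^2\sqrt{T\log S}.$$

**Remark 4.** Unlike the algorithms of [2], CA-R2MAB plans in the joint state space. It is efficient when the kernels are known and independent of the actions, as in Theorem 1. Each round is then a multiple-choice knapsack problem, solvable in $O(NAB)$ operations.

## 5 Conclusion

We determined the minimax regret of R2MAB with known kernels up to a universal constant, for long enough horizons and under the assumptions of Section 2. The costs replace the number of actions by a harmonic sum. When $A=B$ and $S\le\min\{N,B\}$, unknown kernels raise the exponent of $S$ from $1/2$ to $1$, even for rapidly mixing arms. We have not determined that exponent when $A\ll B$ or when $D$ is constant, nor the best dependence on $\delta$ with unknown kernels.

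## References

[1] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

[2] G. Xiong, S. Wang, and J. Li. Learning infinite-horizon average-reward restless multi-action bandits via index awareness. In *NeurIPS*, 2022.

[3] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

[4] Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. In *NeurIPS*, 2019.

[5] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

[6] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*, 2015.

[7] I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. In *NeurIPS*, 2014.

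[8] G. Xiong, J. Li, and R. Singh. Reinforcement learning for finite-horizon restless multi-armed multi-action bandits. arXiv:2109.09855, 2021.

[9] K. A. Sankararaman and A. Slivkins. Combinatorial semi-bandits with knapsacks. In *AISTATS*, 2018.

[10] N. Akbarzadeh and A. Mahajan. On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463, 2022.

[11] T. Wu, M. Zurek, W. Wang, and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[13] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

[14] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

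[15] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. In *NeurIPS*, 2023.

[16] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of Theorem 1

We lower bound the regret averaged over a random instance.

### A.1 Instance Construction

Let $p=\min\{1,b/16\}$. In each round, including the first, every arm is independently in state $0$ (*off*) with probability $1-p$. Otherwise it is uniform on $\{1,\dots,S-1\}$ (*on*).

Put $a_0=1$ if $A\ge3$ and $a_0=0$ otherwise. Let $\mathcal T=\{a_0+1,\dots,\lceil A/2\rceil\}$. The terms of $H$ decrease, and the first is at most twice the second. Hence

$$\sum_{a\in\mathcal T}\frac1{a+b}\ge\frac H6.\tag{4}$$

For a small universal constant $c_1$ and $a\in\mathcal T$, define

$$\varepsilon=c_1\sqrt{\frac{NSH}{BT}},\qquad\Delta_a=\varepsilon(a+b),\qquad q_a=\frac{b}{64pH(a+b)^2}.$$

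Since $T\ge NSA^2$, $H\le B$ and $b\le A/2$, we have $\Delta_a\le1/16$ for small $c_1$. Moreover,

$$\sum_aq_a\le\frac{b}{64p(1+b)}\le\frac14,\qquad Np\Big(1+\sum_aaq_a\Big)\le\frac B{16}+\frac B{64}\le\frac B8.\tag{5}$$

There are $\lceil N/2\rceil$ *filler* arms, with reward $a/(4A)$ in every state. Because $B\le NA/2$, they can spend any integer amount between $0$ and $B$.

The other $\lfloor N/2\rfloor\ge N/3$ arms are *test* arms, which earn nothing when off. For each test item $i=(n,s,a)$ with $s\ne0$ and $a\in\mathcal T$, draw $Z_i\sim\mathrm{Bernoulli}(q_a)$ independently. When a test arm is on, action $a\ge1$ gives a Bernoulli reward with mean

$$\frac{a_0}4+\frac a{4A}+\mathbb 1(a\in\mathcal T)\,\Delta_a(Z_i-q_a).$$

We call the last term the *bonus*. For $a\in\mathcal T$ the mean lies in $[1/16,9/16]$.

Suppose that $M$ test arms are on. Apart from bonuses, no joint action has mean reward above

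$$\frac B{4A}+\frac{a_0}4\min\{M,B\}.\tag{6}$$

The *default* action gives $a_0$ to $\min\{M,B\}$ of these arms and spends the rest on fillers. It attains (6) and has no bonus.

### A.2 The Bonus of the Optimal Policy

**Lemma 1.** *A policy that knows $Z$ can attain (6) in every round and also collect an expected bonus of at least $c\varepsilon B$ per round, averaged over $Z$.*

*Proof.* Call $i=(n,s,a)$ a *candidate* if arm $n$ is in state $s$ and $Z_i=1$. A test arm requests action $0$ if it is off, the action of its candidate if it has exactly one, and $a_0$ otherwise. If the requests total at most $B$, grant them and spend the rest on fillers. Otherwise use the default action. In both cases (6) is attained.

Condition on $i=(n,s,a)$ being a candidate. By (5), arm $n$ has another candidate with probability at most $1/4$. The other arms request more than $B-a$ only if they request at least $B/2$, since $a\le\lceil B/2\rceil$. By (5) and Markov's inequality, this also has probability at most $1/4$. So $i$ is played with probability at least $1/2$. By (4), the expected bonus is at least

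$$\frac N3\,p\sum_{a\in\mathcal T}q_a\cdot\frac12\cdot\frac34\Delta_a\ge c\varepsilon B.\qquad\square$$

### A.3 The Bonus of a Learner

**Lemma 2.** *The expected total bonus of any learner is at most $C\varepsilon^2BT\sqrt{BT/(NSH)}$.*

*Proof.* Let $T_i$ count the plays of the test item $i=(n,s,a)$. Write $\mathbb E_{i,z}$ for expectation given $Z_i=z$. The expected bonus equals

$$\sum_i\Delta_aq_a(1-q_a)\,(\mathbb E_{i,1}T_i-\mathbb E_{i,0}T_i).$$

The two reward laws of $i$ have Kullback–Leibler divergence at most $18\Delta_a^2$. Apply the chain rule to the history together with the other $Z_j$, and then Pinsker's inequality. The two laws of the history are within total variation $3\Delta_a\sqrt{\mathbb E_{i,0}T_i}$.

Given the earlier rounds, the probability of playing $i$ in the current round is the same function of the history under both laws. It lies in $[0,p/(S-1)]$. Therefore

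$$\mathbb E_{i,1}T_i-\mathbb E_{i,0}T_i\le\frac{3Tp}{S-1}\Delta_a\sqrt{\mathbb E_{i,0}T_i}.$$

Now $pq_a\Delta_a^2=b\varepsilon^2/(64H)$ and $\mathbb E_{i,0}T_i\le\frac43\mathbb ET_i$. By Cauchy–Schwarz and (2),

$$\sum_i\sqrt{\mathbb ET_i}\le\Big(\sum_i\frac1{a+b}\Big)^{1/2}\Big(\sum_i(a+b)\mathbb ET_i\Big)^{1/2}\le\sqrt{2NSHBT}.$$

The expected bonus is thus at most $\dfrac{CTb\varepsilon^2}{SH}\sqrt{NSHBT}$, which is the stated bound. $\square$

### A.4 Total Regret

The law of (6) does not depend on the policy. By Lemmas 1 and 2, the average regret is at least $(c-Cc_1)\varepsilon BT$, where $c$ and $C$ do not depend on $c_1$. Taking $c_1$ small proves Theorem 1. $\square$

## B Proof of Theorem 2

### B.1 Instance Construction

Let $k=\lfloor k_*/100\rfloor$ and $u=\lfloor B/3\rfloor$. The *symbols* $1,\dots,2k$ form $k$ pairs $\{2l-1,2l\}$. Each arm has states $(1,j)$ and $(2,j)$ for every symbol $j$, and $S_0=S-4k\ge S/2$ *idle* states. There is one *helper* arm for each pair. The other $N-k$ arms are *main* arms. All arms start idle.

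| Arm | State | Action | Effect |
|---|---|---|---|
| main | idle | any integer in $[4B/5,\,9B/10]$ (*launch*) | move to $(1,j)$ for a random $j$ |
| main | $(1,j)$ | $u+j$ (*advance*) | move to $(2,j)$ |
| main | $(2,j)$ | $u-j$ (*finish*) | reward $1$ |
| helper $l$ | any | $1$ or $2$ (*bet*) | move to $(1,2l-1)$ or $(1,2l)$, respectively |
| helper | $(1,j)$ | $B-u-j$ (*advance*) | move to $(2,j)$ |
| helper | $(2,j)$ | $B-u+j$ (*finish*) | reward $1/8$ |

Each listed move succeeds with probability $1/2$. After a failed move, a finish, or any unlisted state-action pair, the arm goes to a uniformly random idle state. All unlisted rewards are zero. Every row dominates half the uniform law on the idle states, so the instance lies in $\mathcal M(1/2)$.

Let $F$ be the number of pairs consisting of a main arm and a launch action. Then $NB/40\le F\le NB$, and there are $FS_0$ launch items. Launch item $i$ has an unknown vector $\theta_i\in[-1,1]^k$. It draws symbols $2l-1$ and $2l$ with probabilities $(1+\varepsilon\theta_{il})/(2k)$ and $(1-\varepsilon\theta_{il})/(2k)$. Put $v_i=k^{-1}\sum_l|\theta_{il}|$.

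We use the following fact, which is [13, Lemma 1] combined with Bernstein's bound on polynomial approximation of $|x|$. For every even $d\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $d$ such that $\beta_z=\int|x|\,d\nu_z$ satisfies

$$\Gamma:=\beta_1-\beta_0\ge c/d.$$

Set

$$d=2\lceil\log_2k\rceil,\qquad n_0=\left\lceil\frac{100T}{FS_0}\right\rceil,\qquad\varepsilon^2=\frac{kd}{12n_0}.$$

The condition $T\ge NBS^3$ gives $\varepsilon\le1$ and $n_0+1\le102T/(FS_0)$.

Independently for each launch item, draw a type $Z_i\sim\mathrm{Bernoulli}(1/F)$. Given $Z_i=z$, draw $\theta_i$ from $\nu_z^{\otimes k}$ conditioned on $|v_i-\beta_z|\le\Gamma/10$. Call items of type $1$ *good*. Expectations below include this prior.

### B.2 Regret Decomposition

**Lemma 3.** *Let $G$ count the launches of good items. The average regret of any learner is at least $\frac{\varepsilon\Gamma}{256}(T/5-\mathbb EG)$.*

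*Proof.* Every advance or finish costs more than $B/4$. A round with a launch therefore contains no other launch, advance or finish. It follows that at most one main arm is non-idle at any time.

Each round is thus of exactly one of four kinds: a launch, a main advance, a main finish, or none of these. Denote their numbers by $L,M_1,M_2,W$. Since moves succeed with probability $1/2$,

$$\mathbb EM_1\le\tfrac12\mathbb EL,\qquad\mathbb EM_2\le\tfrac12\mathbb EM_1,\qquad\mathbb EW+\tfrac74\mathbb EL\ge T.\tag{7}$$

*The learner's reward.* A helper that finishes in round $t$ advanced in round $t-1$. So neither round is a launch, and round $t$ is not a main advance.

Suppose that round $t$ is a main finish, with main symbol $j$ and helper symbol $j'$. The budget constraint gives $j\le j'$ in round $t-1$ and $j'\le j$ in round $t$. Hence the helper bet on $j$ in the launch round $t-2$, and four specific moves succeeded.

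The bets in one round cover at most one symbol of each pair. They contain the launched symbol with probability at most $(1+\varepsilon v_i)/2$. So a launch of $i$ leads to an expected helper reward of this kind of at most $w_i=(1+\varepsilon v_i)/256$. The learner's expected reward is therefore at most

$$\mathbb E\Big[M_2+W/8+\sum_{\text{launches}}w_i\Big].\tag{8}$$

*The optimal reward.* Consider the following informed policy. When all main arms are idle, it launches the available item with the largest $v_i$ and bets on the likelier symbol of every pair. It then advances and finishes that main arm for as long as its moves succeed. Alongside it, the policy serves the matching helper if there is one.

At each launch after the first, the main states are independent and uniform on the idle states. A cycle has mean length $7/4$ and mean main reward $1/4$. Let $\bar v$ be the mean of the largest available $v_i$, over these states and the prior. The renewal-reward theorem gives

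$$\mathbb E\mu^{opt}\ge g:=\frac{1+4\bar w}7,\qquad\bar w=\frac{1+\varepsilon\bar v}{256}.$$

Among the $F$ available items, one is good with probability at least $1-1/e>0.6$. Hence $\bar v\ge\beta_0+\Gamma/2$, and $\bar v-v_i\ge(0.4-Z_i)\Gamma$ for every $i$.

*Comparison.* We have $1/7\le g<1/3$ and the identity

$$g(L+M_1+M_2)-M_2-\bar wL=\frac{1-3g}2\Big(\frac L2-M_1\Big)+(1-g)\Big(\frac{M_1}2-M_2\Big).$$

By (7), its expectation is nonnegative. Subtracting (8) from $gT$ shows that the average regret is at least

$$\frac{\mathbb EW}{56}+\mathbb E\sum_{\text{launches}}(\bar w-w_i)\ge\frac{\varepsilon\Gamma}{256}\,(\mathbb EW+0.4\,\mathbb EL-\mathbb EG),$$

where we used $\varepsilon\Gamma\le1$. The last inequality of (7) completes the proof. $\square$

### B.3 Good Items Are Hard to Find

Give each launch item its own stream of symbols, with one symbol consumed per launch.

**Lemma 4.** *The laws of the first $n_0$ symbols of an item under its two types have total variation distance $\zeta\le C(\log k)^2/k$.*

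*Proof.* By Chebyshev's inequality, removing the conditioning on $v_i$ changes each law by at most $100/(k\Gamma^2)$. We may therefore work with the product priors.

The pair indices are independent and uniform under both types. Given these indices, the signs observed in different pairs are independent. If a pair is drawn $n'$ times, the density of its signs $y\in\{\pm1\}^{n'}$ relative to fair coins is

$$\int\prod_{t=1}^{n'}(1+\varepsilon xy_t)\,d\nu_z(x)=\sum_{U\subseteq[n']}\varepsilon^{|U|}\Big(\int x^{|U|}d\nu_z\Big)\prod_{t\in U}y_t.$$

The terms with $|U|\le d$ agree for $z=0,1$. By orthogonality, the squared total variation distance is at most $\sum_{j>d}\binom{n'}j\varepsilon^{2j}$. Since $n'\sim\mathrm{Bin}(n_0,1/k)$, for $j>d$ we have

$$\mathbb E\binom{n'}j\varepsilon^{2j}=\binom{n_0}j\Big(\frac{\varepsilon^2}k\Big)^j\le\Big(\frac{ed}{12j}\Big)^j\le4^{-j}.$$

So each pair contributes at most $2^{-d}$ to the expected distance, and the $k$ pairs contribute at most $1/k$ in total. $\square$

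**Lemma 5.** *If $k$ is large enough, then $\mathbb EG\le T/10$.*

*Proof.* Let $E_i$ be the event that item $i$ is launched more than $n_0$ times. It is determined by the first $n_0$ symbols of $i$ and by variables independent of that item's type and stream. Lemma 4 gives

$$\mathbb P(E_i|Z_i=1)\le\mathbb P(E_i|Z_i=0)+\zeta\le2\mathbb P(E_i)+\zeta.$$

Also $\sum_i\mathbb P(E_i)\le T/n_0\le FS_0/100$.

In any round, an arm enters a given idle state with conditional probability at most $1/S_0$. After its $(n_0+1)$-st launch, an item is therefore launched at most $T/S_0$ more times in expectation. Consequently,

$$\mathbb EG\le\frac1F\sum_i\Big(n_0+1+\frac T{S_0}\mathbb P(E_i|Z_i=1)\Big)\le T\Big(\frac{102}F+\frac1{50}+\zeta\Big).$$

For large $k$ the last factor is at most $1/10$. $\square$

### B.4 Total Regret

By Lemmas 3 and 5, the average regret is at least

$$c\varepsilon\Gamma T\ge cT\sqrt{\frac{k}{dn_0}}\ge c\sqrt{\frac{FS_0Tk}{\log k}}.$$

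Since $FS_0\ge NSB/80$, this proves Theorem 2. $\square$

## C Proof of Theorem 3

Write $r(\mathbf s,\mathbf a)$ for the total mean reward, and $Ph(\mathbf s,\mathbf a)$ for the expectation of $h$ at the next joint state.

### C.1 Sensitivity of the Bias Function

**Lemma 6.** *Every model in $\mathcal M(\delta)$ has a solution of*

$$g+h(\mathbf s)=\max_{\mathbf a\text{ feasible}}\{r(\mathbf s,\mathbf a)+Ph(\mathbf s,\mathbf a)\}\tag{9}$$

*with the following property. There are numbers $0\le w_n(\mathbf s)\le1/\delta$ with $\sum_nw_n(\mathbf s)^2\le4m/\delta^2$ such that $h(\mathbf s)-h(\mathbf s')\le w_n(\mathbf s)$ whenever $\mathbf s'$ differs from $\mathbf s$ only in arm $n$. In particular, $g=\mu^{opt}$ and $h$ has span at most $N/\delta$.*

*Proof.* Let $V_\gamma$ be the optimal discounted value. Fix an optimal policy, and let $\pi_{nt}$ be the probability that arm $n$ is active $t$ rounds after starting from $\mathbf s$. Then $\sum_n\pi_{nt}\le m$.

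Starting from $\mathbf s'$, maintain a virtual copy of arm $n$ started at $s_n$. Play the optimal actions for the system containing the virtual copy. After each real transition, sample the virtual transition from a maximal coupling.

The two copies differ after $t$ rounds with probability at most $(1-\delta)^t$. Reward can be lost only when they differ and the arm is active. Thus

$$V_\gamma(\mathbf s)-V_\gamma(\mathbf s')\le w_n:=\sum_{t\ge0}\min\{(1-\delta)^t,\pi_{nt}\}\le1/\delta.$$

By Minkowski's inequality and $\min\{x,y\}^2\le xy$,

$$\|w\|_2\le\sum_{t\ge0}\sqrt{m(1-\delta)^t}\le2\sqrt m/\delta.$$

Hence $V_\gamma-V_\gamma(\mathbf s_0)$, $(1-\gamma)V_\gamma$ and the $w_n$ are bounded uniformly in $\gamma$, for any fixed $\mathbf s_0$. Passing to a subsequence $\gamma\uparrow1$ in the discounted Bellman equation gives (9) and the stated bounds. $\square$

**Lemma 7.** *Let $h$ be as in Lemma 6. For product laws $p=\bigotimes_np_n$ and $q=\bigotimes_nq_n$, put $\varrho_n=\varrho(p_n,q_n)$. For any set $J$ of arms,*

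$$|\mathbb E_ph-\mathbb E_qh|\le\frac1\delta\sum_{n\in J}\varrho_n+\frac4\delta\Big(m\sum_{n\notin J}\varrho_n^2\Big)^{1/2}.$$

*Proof.* First replace the factors in $J$ one at a time. Each replacement changes the expectation by at most $\mathrm{TV}(p_n,q_n)/\delta$.

For the remaining factors, move $\sqrt{p_n}$ to $\sqrt{q_n}$ along the shorter great-circle arc, at speed $\varrho_n$, during a unit time interval. Let $\psi$ be the tensor product of all $N$ unit vectors. Then $\psi^2$ is a product law. Each factor is orthogonal to its derivative, so $\|\dot\psi\|_2^2=\sum_{n\notin J}\varrho_n^2$.

The Efron–Stein inequality [16, Theorem 3.1] states that under a product law,

$$\mathrm{Var}(h)\le\sum_n\mathbb E\big(h(\mathbf s)-h(\mathbf s^{(n)})\big)_+^2,$$

where $\mathbf s^{(n)}$ resamples coordinate $n$. By Lemma 6, this is at most $4m/\delta^2$. The derivative of $\mathbb E_{\psi^2}h$ equals $2\sum_{\mathbf s}(h-\mathbb E_{\psi^2}h)\psi\dot\psi$. By Cauchy–Schwarz, its absolute value is at most $4\sqrt m\,\|\dot\psi\|_2/\delta$. Integrating proves the claim. $\square$

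Now let $(r',P')\in\mathcal M(\delta/2)$ have bias $h'$, and let $x_i$ be the distance of its item $i$ from the truth. Define

$$\mathrm{Err}(\mathbf s,\mathbf a)=\big|(r'-r)(\mathbf s,\mathbf a)+(P'-P)h'(\mathbf s,\mathbf a)\big|.$$

The pair $(\mathbf s,\mathbf a)$ plays $N$ items, one per arm. For any subset $J$ of them that includes the active ones, Lemma 7 gives

$$\mathrm{Err}\le\begin{cases}\sum_{i\text{ active}}x_i&\text{with known kernels},\\[4pt] \dfrac C\delta\Big[\sum_{i\in J}x_i+\big(m\sum_{i\notin J}x_i^2\big)^{1/2}\Big]&\text{with unknown kernels}.\end{cases}\tag{10}$$

Let $\omega$ be a stationary state-action law of a policy attaining the maximum in (9) for the true model. Its mean reward is $\mu^{opt}$, and $\mathbb E_\omega Ph'=\mathbb E_\omega h'$. Integrating the inequality $g'+h'\ge r'+P'h'$ against $\omega$ yields

$$g'\ge\mu^{opt}-\mathbb E_\omega\mathrm{Err}.\tag{11}$$

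The same argument shows that the optimal average reward is continuous on the compact parameter set of $\mathcal M(\delta/2)$. So the maximum in Algorithm 1 is attained.

### C.2 Errors Beyond the Confidence Radii

Give each item an independent stream of observations. For $\ell\in\{1,2,4,\dots\}$, let $Y_i(\ell)$ be the distance between its true parameter and the estimate from $\ell$ observations. Put

$$X_i(\ell)=(Y_i(\ell)-R_i(\ell))_+,\qquad X_i^*=\sup_\ell X_i(\ell).$$

All sums over $\ell$ below run over powers of two.

**Lemma 8.** *For every item $i$,*

$$\mathbb E(X_i^*)^2\le C\alpha_i^2,\qquad\sum_\ell\ell\,\mathbb EX_i(\ell)\le\frac{C\sigma}{\alpha_i},\qquad\sum_\ell\ell\,\mathbb EX_i(\ell)^2\le C\sigma.$$

*Proof.* For an empirical frequency $\hat p_s$, the Chernoff bound and the inequality $\mathrm{KL}(q\|p)\ge\|\sqrt q-\sqrt p\|_2^2$ give

$$\mathbb P\big(|\sqrt{\hat p_s}-\sqrt{p_s}|>x\big)\le2e^{-\ell x^2}.$$

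Hence $\mathbb E\exp\big(\ell(\sqrt{\hat p_s}-\sqrt{p_s})^2/2\big)\le3$. By convexity, $\mathbb E\exp\big(\ell\|\sqrt{\hat p}-\sqrt p\|_2^2/(2S)\big)\le3$. Together with Hoeffding's inequality for the reward, this shows in both settings that

$$\mathbb P(Y_i(\ell)>x)\le5e^{-\ell x^2/(8\sigma)}.$$

Use $(R_i+x)^2\ge R_i^2+x^2$ and integrate over $x$. With $y=\ell/K_i$, definition (3) gives

$$\mathbb EX_i(\ell)^2\le40\,\alpha_i^2\min\{y,1/y\}\,e^{-y/8}.$$

The values of $y$ form a geometric sequence of ratio two. Summing this bound, and its square root, with the stated weights gives the three claims. $\square$

Let $\mathcal G$ be the event that $X_i^*\le\delta/4$ for all $i$. By Lemma 8, $\mathbb P(\mathcal G^c)\le C\delta^{-2}\sum_i\alpha_i^2$. By (3), $T\,\mathbb P(\mathcal G^c)$ is at most a polynomial in $N,S,B,1/\delta$.

### C.3 Regret Decomposition

Let $g_t,h_t$ and $\mathrm{Err}_t$ refer to the model used in round $t$. The algorithm plans at most $CNSA\log T$ times. By (9),

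$$g_t-r(\mathbf s_t,\mathbf a_t)\le\mathrm{Err}_t(\mathbf s_t,\mathbf a_t)+Ph_t(\mathbf s_t,\mathbf a_t)-h_t(\mathbf s_t).$$

In expectation, the last difference telescopes between planning times, at a cost of at most $2N/\delta$ per plan. Both $|\mu^{opt}-g_t|$ and $\mathrm{Err}_t$ are always at most $CN/\delta$. Therefore, for a polynomial $Q$,

$$\mathrm{Reg}(T)\le\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_t(\mu^{opt}-g_t)\Big]+\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_t\mathrm{Err}_t(\mathbf s_t,\mathbf a_t)\Big]+Q\log T.\tag{12}$$

We bound the two expectations in terms of

$$U=\sqrt{\sigma NSHBT},\qquad V=S\sqrt{NmT}.$$

By (2) and (3), the active items of any one round satisfy $\sum\alpha_i\le2U/T$. Summing over all items with $a>0$ gives $\sum\sigma/\alpha_i=U$.

### C.4 The Loss of Optimism

At a planning time, move each true item parameter toward its estimate until it is within the confidence radius. Move the reward along a segment and the row along a great-circle arc, and leave unobserved items unchanged.

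Item $i$ moves a distance of at most $X_i^*$. On $\mathcal G$, every row moves by at most $\delta/4$ in total variation. So the resulting model lies in $\mathcal M(\delta/2)$ and is plausible, and its optimal average reward is at most $g_t$.

Apply (10) and (11) to this model, with $x_i\le X_i^*$ and $J$ the set of active items. The law $\omega$ is deterministic, so Lemma 8 applies inside the integral against $\omega$. The active items contribute at most $CU/T$ in expectation. By Jensen's inequality, the passive items contribute at most $C\sqrt{mN}\,S/\sqrt T=CV/T$.

The first expectation in (12) is therefore at most $CU$ with known kernels, and at most $C(U+V)/\delta$ otherwise.

### C.5 The Error on the Played Items

On $\mathcal G$ the selected model is plausible, so $x_i\le2R_i(\ell_i)+X_i(\ell_i)$ whenever $\ell_i>0$. An item is played at most $\ell$ times while $\ell_i=\ell\ge1$. We put the first play of every item in $J$. These plays cost at most $CNSA/\delta$ in total, which we absorb into $Q$.

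*Active items.* If item $i$ is played $T_i$ times, the radii of its remaining plays sum to at most

$$\alpha_iT_i+4\sum_{\ell<K_i}\sqrt{\sigma\ell\log(K_i/\ell)}\le\alpha_iT_i+\frac{C\sigma}{\alpha_i}.$$

By Lemma 8, the terms $X_i$ add at most $C\sigma/\alpha_i$ in expectation. The total over active items is at most $CU$.

*Passive items.* These matter only with unknown kernels, where $K_i=K:=T/S$. Put $\ell_*=Km/N$, and include a passive play in $J$ when $\ell_i<\ell_*$. By (3) and Lemma 8, these plays contribute at most

$$CNS\sum_{\ell<\ell_*}\sqrt{S\ell\log(eK/\ell)}\le CNS\sqrt{S\ell_*\Lambda}=CV\sqrt\Lambda.$$

For the other passive plays, there are at most $C\Lambda$ powers of two in $[\ell_*,K)$. Each of them satisfies $\log(K/\ell)\le\Lambda$. Hence (3) and Lemma 8 give

$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_t\sum_{i\notin J}x_i^2\Big]\le C\Big(NT\cdot\frac{S^2}T+NS\cdot S\Lambda^2\Big)\le CNS^2\Lambda^2.$$

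By Cauchy–Schwarz, the square-root terms in (10) have expected sum at most $C\sqrt{mT\cdot NS^2\Lambda^2}=CV\Lambda$.

### C.6 Total Regret

With known kernels, (12) is at most $CU+Q\log T$, where $\sigma=1$. With unknown kernels, it is at most $C(U+V\Lambda)/\delta+Q\log T$, where $\sigma=S$. Since $m\le B$, these are the two bounds of Theorem 3. $\square$
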